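# Global Convergence of Path Search Damped Newton's Method without Uniform Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph's global convergence theorem for path search damped Newton's method requires models that are accurate and invertible uniformly over a level set. We add to the path search a deterministic safeguard, built from Newton steps alone, and prove convergence to a zero in arbitrary Banach spaces under regularity conditions whose constants may vary freely from point to point. These conditions are needed only near the exact Newton path from the starting point, which is assumed to reach a zero. The safeguard is used finitely often and the residuals converge R-linearly. Convergence is Q-superlinear if the limit is regular and the models satisfy the usual semismoothness estimate there.

Ralph's hypotheses imply ours in the open level set. Regularity also holds for locally bi-Lipschitz, Newton differentiable mappings whose derivatives and inverse derivatives are locally bounded, with no order of semismoothness assumed. No bound is given on the work done by the safeguard.

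## 1. Introduction

This paper removes the uniformity hypotheses from the main convergence theorem for path search damped Newton's method (Ralph 1994, Theorem 9). The price is a safeguard that is called when the path search fails. An example in §3 shows that the original method can stall under the weaker hypotheses.

Let $f:X\to Y$ be a continuous mapping between real Banach spaces, and consider the equation $f(x)=0$. Our prototype is a *Newton differentiable* mapping: there are bounded linear operators $G(x)$ such that, for each fixed $\bar x$,

$$
f(x)+G(x)(\bar x-x)-f(\bar x)=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x. \tag{1}
$$

This estimate underlies the local theory of the semismooth Newton method (Kummer 1988; Qi and Sun 1993; Chen, Nashed and Qi 2000). It is hard to use globally, because the neighborhood on which it is accurate may shrink to nothing as $\bar x$ approaches a kink.

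A Newton method replaces $f$ near $x$ by a model $A_x$ with $A_x(x)=f(x)$. The path search looks for a smaller residual along the curve $p$ given by $A_x(p(t))=(1-t)f(x)$. Ralph proves that it converges to a zero from any point of the level set $\{\|f\|\le\alpha_0\}$, with R-linear residuals and Q-superlinear iterates, under three hypotheses on that set.

- **(U1)** Each $A_x$ is a first-order approximation of $f$ at $x$, and one function $\Delta(t)=o(t)$ satisfies $\|A_x(x')-f(x')\|\le\Delta(\|x-x'\|)$ for all $x,x'$ in the set.
- **(U2)** For fixed $\delta,\epsilon,L>0$, each $A_x$ maps a set containing the $\delta$-ball about $x$ bijectively onto a set containing the $\epsilon$-ball about $f(x)$, with an $L$-Lipschitz inverse.
- **(U3)** The paths $p$ have a continuation property.

Affine models can satisfy (U1) only where $f$ is differentiable. So (U1) forces all the nonsmoothness of $f$ into the subproblems, and it excludes the prototype (1).

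Our main result, Theorem 7, replaces these hypotheses by *regularity* of individual points (Definition 2). Regularity asks for local Lipschitz bounds on the inverses of $f$ and of the models, and for two estimates whose errors, as in (1), are measured relative to the point in question. The theorem assumes that the exact Newton path, a curve $q$ with $q(0)=x^0$ and $f(q(t))=(1-t)f(x^0)$, exists for $0\le t\le1$ inside an open set of regular points. This extends Ralph's result in three ways.

- No constant has to be common to different points, (U3) is not needed, and $f$ and its models may be singular away from the path.
- Under (U1) and (U2), the assumption holds for every $x^0$ with $\|f(x^0)\|<\alpha_0$. The existence of the path, and hence of a zero, is then proved and not assumed (§5.1).
- The affine models of (1) are covered when $f$ is locally bi-Lipschitz and $G,G^{-1}$ are locally bounded. The error in (1) may even be a sufficiently small fixed fraction of $\|x-\bar x\|$ (§5.2).

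The safeguard is a recursive continuation method. To move from $x$ toward a target value $y$, it attempts continuation from $x$ and from the two points reached by one and two undamped Newton steps. The key fact, Lemma 10, concerns a set on which the regularity constants are uniform: if such a set obstructs all three attempts, then the first Newton step was already successful. By Baire's theorem, any nonempty set of points where the safeguard fails would contain a portion with uniform constants, and this leads to a contradiction.

The paper is organized as follows.

§2. Notation and preliminary results.
§3. Motivation: the path search with pointwise approximations.
§4. Path search damped Newton's method with nested sweeps.
§5. Applications.

We close this section with related work. The path search is the basis of the PATH solver (Dirkse and Ferris 1995). Facchinei and Pang (2003, §8.1) develop it for uniform Newton approximations, and Bütikofer (2008) carries it over to Kummer's framework. These methods look for descent along a path of the current model, which is the mechanism that stalls in §3. Line search results for general nonsmooth equations need extra conditions on limit points, step lengths or directions (Pang 1990; Qi 1993; Ito and Kunisch 2009). Dussault, Frappier and Gilbert (2025) overcome the lack of descent for the min formulation of complementarity problems by modifying the Newton direction.

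Recent global results in infinite dimensions use additional structure. Alphonse, Christof, Hintermüller and Papadopoulos (2024) treat contractive fixed point equations. Wachsmuth (2025) and Alphonse, Dvurechensky and Sirotenko (2026) treat minimization problems. Roubal (2026) gives a semilocal theorem for finite dimensional inclusions, with a smallness test on the initial residual. We know of no published global convergence theorem for a Newton method in Banach spaces under the hypotheses of Corollary 15 below.

Several ingredients are borrowed. Continuation with one Newton step per mesh point is classical (Ortega and Rheinboldt 1970, §10.4); Roubal and Valdman (2024) analyze a nonsmooth version under *uniform* semismoothness. Stepping across a kink goes back at least to Harker and Pang (1990), and tentative undamped steps to the watchdog technique (Chamberlain, Powell, Lemaréchal and Pedersen 1982). The nonmonotone test is from Grippo, Lampariello and Lucidi (1986). The path lifting arguments are standard (Rheinboldt 1969), as is the use of Baire's theorem to make a pointwise estimate uniform on a portion of a closed set. Our contribution is the recursion, Lemma 10, and the resulting convergence theorem.

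## 2. Notation and preliminary results

Throughout, $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is continuous, and $\sigma\in(0,1)$ is the descent parameter of the path search. We write $B(x,r)$ for an open ball and $[u,v]$ for a closed segment. A mapping $g$ is *$\Lambda$-bi-Lipschitz* on a set if

$$
\Lambda^{-1}\|x-x'\|\le\|g(x)-g(x')\|\le\Lambda\|x-x'\|
$$

there. This does not presuppose that its image is open.

**Definition 1.** A *model* at $x$ is a mapping $A_x:X\to Y$ with $A_x(x)=f(x)$. A *solver* is a partially defined mapping $N$ from $X\times Y$ to $X$ such that $A_x(N(x,v))=v$ whenever $N(x,v)$ is defined. We call $N(x,v)$ the *Newton step from $x$ aimed at $v$*, and write

$$
S_x(v)=f(N(x,v))
$$

for the value that this step attains.

A family of models and a solver are fixed from now on. A call to $N$ either returns a point or reports failure.

**Definition 2.** Let $K$ be a positive integer, $r>0$, and $\eta=10^{-5}(1-\sigma)K^{-7}$. For $\bar x\in X$ put

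$$
\bar y=f(\bar x),\qquad V=B(\bar y,r),\qquad U=B(\bar x,r)\cap f^{-1}(V).
$$

The point $\bar x$ is *$(K,r)$-regular* if the following hold for all $x,x'\in U$ and $v,v'\in V$.

**(R1)** $N(x,v)$ is defined, $\|N(x,v)-N(x,v')\|\le K\|v-v'\|$, and $N(x,v)=x'$ if $A_x(x')=v$.

**(R2)** $\|x-x'\|\le K\|f(x)-f(x')\|$.

**(R3)** With $d=\max\{\|f(x)-\bar y\|,\|v-\bar y\|,\|v'-\bar y\|\}$,

$$
K^{-1}\|v-v'\|-\eta d\le\|S_x(v)-S_x(v')\|\le K\|v-v'\|+\eta d .
$$

**(R4)** If $v=\bar y+s(\bar y-f(x))$ with $s\ge-1$, then for all $t\in[0,1]$,

$$
\|S_x((1-t)\bar y+tv)-(1-t)\bar y-tS_x(v)\|\le\eta\max\{\|f(x)-\bar y\|,\|v-\bar y\|\}.
$$

A point is *regular* if it is $(K,r)$-regular for some $K$ and $r$.

The radius $r$ can always be decreased. By (R1), $N(x,f(x))=x$ and $S_x(f(x))=f(x)$. Taking $s=-1$ and $t=0$ in (R4) gives

$$
\|S_x(\bar y)-\bar y\|\le\eta\|f(x)-\bar y\|,\qquad x\in U. \tag{2}
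$$

Condition (R4) describes what happens as the target moves along the line from $f(x)$ through $\bar y$. The attained value follows the target as far as $\bar y$. It then continues along a nearly straight ray, whose direction may be entirely wrong. By contrast, (U1) and (U2) force $S_x$ to be close to the identity.

**Lemma 3.** *For fixed $K$ and $r$, the set of $(K,r)$-regular points is closed.*

*Proof.* Let $\bar x_j\to\bar x$, with each $\bar x_j$ being $(K,r)$-regular. Given points $x,x'\in U$ and $v,v'\in V$ belong to the corresponding sets for $\bar x_j$ once $j$ is large. This gives (R1), (R2) and, in the limit, (R3). By (R1), $S_x$ is continuous on $V$. Hence (R4) follows by fixing $x,s,t$ and letting $j\to\infty$. ∎

A *lift of $[f(w),y]$ from $w$* is a continuous curve $q$ with $q(0)=w$ and $f(q(t))=(1-t)f(w)+ty$. We say that $f$ is a *local homeomorphism* on an open set if each point of the set has an open neighborhood that $f$ maps homeomorphically onto an open subset of $Y$. The next fact is standard.

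**Lemma 4.** *Let $f$ be a local homeomorphism on an open set $O$, and let $w\in O$, $y\in Y$. Then $[f(w),y]$ has a lift from $w$ in $O$ that is either defined on $[0,1]$, or defined on some $[0,T)$ with $0<T\le1$ and without a cluster point in $O$ as $t\uparrow T$.*

*Proof.* Two lifts in $O$ that agree at one parameter agree on their common interval, because the set of agreement is open and closed. A lift on $[0,T]$ with $T<1$ can be extended. So there is a maximal lift $q$, with domain $[0,1]$ or $[0,T)$.

In the second case, suppose $q(t_j)\to\bar x\in O$ with $t_j\uparrow T$. The local inverse of $f$ at $\bar x$ lifts the segment for parameters near $T$, and this lift agrees with $q$ at $t_j$ for large $j$. It therefore extends $q$, a contradiction. ∎

The last lemma of this section is a quantitative form of the familiar link between semismoothness and directional behavior (compare Qi and Sun 1993). It is used only in §5.

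**Lemma 5.** *Let $O\subset X$ be open, let $\theta>0$, and let $D_x:X\to Y$ be positively homogeneous for each $x\in O$. Suppose each $\bar x\in O$ has a neighborhood on which*

$$
\|f(x)+D_x(\bar x-x)-f(\bar x)\|\le\theta\|x-\bar x\|. \tag{3}
$$

*Then for each $\bar x\in O$, all sufficiently small $h$, and all $t\in[0,1]$,*

$$
\|f(\bar x+th)-(1-t)f(\bar x)-tf(\bar x+h)\|\le\theta\|h\|.
$$

*Proof.* Put $x_t=\bar x+th$, $\varphi(t)=f(x_t)-f(\bar x)$ and $\psi(t)=\varphi(t)/t$. For small $h$, (3) at $\bar x$ gives

$$
\|\psi(t)+D_{x_t}(-h)\|\le\theta\|h\|,\qquad 0<t\le1 .
$$

For $0<s<1$ and $t>s$ close to $s$, (3) at $x_s$ gives

$$
\|\varphi(t)-\varphi(s)+(t-s)D_{x_t}(-h)\|\le\theta(t-s)\|h\|.
$$

Since $\varphi(t)-\varphi(s)-(t-s)\psi(t)=s(\psi(t)-\psi(s))$, these imply

$$
\limsup_{t\downarrow s}\frac{\|\psi(t)-\psi(s)\|}{t-s}\le\frac{2\theta\|h\|}{s}.
$$

As $\psi$ is continuous on $(0,1]$, the mean value inequality for right Dini derivatives yields $\|\psi(1)-\psi(t)\|\le2\theta\|h\|\log(1/t)$. Multiply by $t$ and use $2t\log(1/t)\le1$. The case $t=0$ is trivial. ∎

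## 3. Motivation: the path search with pointwise approximations

Given a memory length $M\ge1$, put

$$
R_k=\max\{\|f(x^j)\|:\ \max(0,k-M+1)\le j\le k\},\qquad p^k(t)=N(x^k,(1-t)f(x^k)).
$$

For $\tau\in(0,1)$, the Armijo form of the path search takes $x^{k+1}=p^k(t)$ for the first $t\in\{1,\tau,\tau^2,\dots\}$ that passes the test

$$
\|f(p^k(t))\|<(1-\sigma t)R_k. \tag{NmD}
$$

It is well known that such searches can stall at a kink. The following instance isolates the role of uniformity.

**Example 6.** Give $\mathbb R^2$ the $\ell^1$ norm, and let

$$
f(a,b)=(a-1,\ b+3\max\{a,0\}),\qquad A_x(x')=f(x)+f'(x;x'-x).
$$

Then $f$ is a bi-Lipschitz homeomorphism with zero $(1,-3)$. Each model equals $f$ near its base point and is a homeomorphism with a $4$-Lipschitz inverse. All of Ralph's hypotheses hold except the existence of a common $\Delta$ in (U1).

Take $M=1$ and $\tau=1/2$, and put

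$$
t_k=4^{-k-1},\qquad s_k=\prod_{j\ge k}(1-t_j)^{-1}>1,\qquad x^k=(1-s_k,\,0).
$$

Then $\|f(x^k)\|=s_k$ and $p^k(t)=(1-(1-t)s_k,\,0)$. At $t=t_k$ we get $p^k(t)=x^{k+1}$, and (NmD) holds.

Now let $2t_k\le t\le1$. Since $1-1/s_k\le\sum_{j\ge k}t_j\le2t/3$, the first coordinate of $p^k(t)$ is at least $s_kt/3$. Hence $\|f(p^k(t))\|\ge(1-t)s_k+ts_k=s_k$, and (NmD) fails. The search therefore generates exactly the sequence $(x^k)$, whose limit $(0,0)$ is not a zero.

In this example an undamped step from $x^k$ goes to $(1,0)$ and increases the residual, while a second undamped step finds the zero. In general, two such steps need not approach a zero. We shall see that, locally, they do lead to a point from which continuation can resume.

## 4. Path search damped Newton's method with nested sweeps

Fix $\beta>0$. Call $x'$ *acceptable for $(x,y)$* if

$$
\|f(x')-y\|\le\tfrac12\|f(x)-y\|\qquad\text{and}\qquad\|x'-x\|^2\le\beta\|f(x)-y\|.
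$$

The second test keeps steps local without requiring any Lipschitz constant to be known.

Let $Q$ be a partially defined mapping whose value $Q(x,y)$, when defined, is acceptable for $(x,y)$. The *$n$-sweep from $w$ to $y$ with $Q$* is the sequence

$$
w_0=w,\qquad w_i=Q(w_{i-1},y_i),\qquad y_i=f(w)+\tfrac in\,(y-f(w)),\qquad i=1,\dots,n.
$$

The sweep is *complete* if all these values are defined, and its *endpoint* is then $w_n$. With $\ell=\|f(w)-y\|$, induction on $i$ shows that, as far as the sweep is defined,

$$
\|f(w_i)-y_i\|\le\ell/n,\qquad\|w_i-w_{i-1}\|^2\le2\beta\ell/n. \tag{4}
$$

We define partial mappings $P_0,P_1,\dots$ recursively.

**Nested sweeps.** Let $P_0(x,y)=N(x,y)$ if this point is defined and acceptable for $(x,y)$. For $m\ge1$, compute $P_m(x,y)$ as follows.

> If $P_{m-1}(x,y)$ is defined, return it.
>
> Otherwise put $z_0=x$, $z_1=N(z_0,y)$ and $z_2=N(z_1,y)$, as far as these are defined. For $j=0,1,2$ and $n=1,\dots,m$, in lexicographic order, run the $n$-sweep from $z_j$ to $y$ with $P_{m-1}$. Return the first endpoint that is acceptable for $(x,y)$. If there is none, $P_m(x,y)$ is undefined.

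Each call to $P_m$ makes finitely many calls to $f$ and $N$. Since $P_m$ extends $P_{m-1}$, the union of these mappings is a partial mapping $P$ with acceptable values. A complete sweep with $P$ uses finitely many values of $P$, so it is also a complete sweep with $P_m$ for all large $m$.

The method has parameters $\sigma,\tau\in(0,1)$ and $\beta>0$, and integers $M\ge1$ and $J\ge0$.

**Path search damped Newton's method with nested sweeps.** Given $x^0$, do the following for $k=0,1,\dots$, stopping if $f(x^k)=0$.

> *Step 1 (path search).* Take the first $t\in\{1,\tau,\dots,\tau^J\}$ for which $p^k(t)$ is defined, (NmD) holds, and $\|p^k(t)-x^k\|^2\le\beta R_k$. Set $x^{k+1}=p^k(t)$.
>
> *Step 2 (only if there is no such $t$).* Find the least $m$, and for it the least $n$, such that $2\|f(x^0)\|/R_k\le n\le m$ and the $n$-sweep from $x^0$ to $0$ with $P_m$ is complete. Let $x^{k+1}$ be its endpoint.

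Here is the main result.

**Theorem 7.** *Let $f:X\to Y$ be continuous and let $\Omega$ be an open set of regular points. Suppose there is a continuous $q:[0,1]\to\Omega$ with*

$$
q(0)=x^0,\qquad f(q(t))=(1-t)f(x^0).
$$

*Then each iteration of the method makes finitely many calls to $f$ and $N$, and Step 2 is used in only finitely many iterations. The method either stops at a zero or generates a sequence converging to a zero $x^*$ of $f$, and*

$$
\|f(x^k)\|\le\rho^k\|f(x^0)\|,\qquad\rho=\max\{1-\sigma\tau^J,\tfrac12\}^{1/M}.
$$

*If $x^*$ is regular, then $x^{k+1}=N(x^k,0)$ for all large $k$. If in addition $A_x(x^*)=o(\|x-x^*\|)$ as $x\to x^*$, the convergence is Q-superlinear; it is Q-quadratic if $A_x(x^*)=O(\|x-x^*\|^2)$.*

Call $\bar x$ *tractable* if $P$ is defined on a neighborhood of $(\bar x,f(\bar x))$. The tractable points form an open set. The main task is to show that every point of $\Omega$ is tractable. We begin with two consequences of tractability.

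**Lemma 8.** *The mapping $f$ is a local homeomorphism on any open set of regular, tractable points.*

*Proof.* Let $\bar x$ be such a point. Choose $a>0$ so that $P$ is defined on $B(\bar x,a)\times B(f(\bar x),a)$ and (R2) holds on $B(\bar x,a)$.

Let $\ell=\|y-f(\bar x)\|$ satisfy $\ell<a$ and $4\sqrt{\beta\ell}<a$. Put $\xi_0=\bar x$ and $\xi_{j+1}=P(\xi_j,y)$. By induction,

$$
\|f(\xi_j)-y\|\le2^{-j}\ell,\qquad\|\xi_{j+1}-\xi_j\|\le2^{-j/2}\sqrt{\beta\ell}.
$$

The step lengths sum to at most $4\sqrt{\beta\ell}<a$. So the sequence is well defined and converges to a solution of $f(x)=y$ in $B(\bar x,a)$.

Thus $f(B(\bar x,a))$ contains an open ball $V'$ about $f(\bar x)$. By (R2), $f$ maps $B(\bar x,a)\cap f^{-1}(V')$ homeomorphically onto $V'$. ∎

**Lemma 9.** *Let $q:[0,1]\to X$ be a lift of $[f(w),y]$ from $w$ whose points are all regular and tractable. Then the $n$-sweep from $w$ to $y$ with $P$ is complete for all large $n$, and its endpoint tends to $q(1)$ as $n\to\infty$.*

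*Proof.* The set $\{(q(t),f(q(t))):0\le t\le1\}$ is compact. By tractability, (R2) and a Lebesgue number argument, there are $a,C>0$ such that $\|x-q(t)\|\le a$ implies

$$
P(x,f(q(t)))\text{ is defined},\qquad\|x-q(t)\|\le C\|f(x)-f(q(t))\|. \tag{5}
$$

Put $\ell=\|f(w)-y\|$ and $q_i=q(i/n)$, so that $f(q_i)=y_i$. For all large $n$,

$$
C\ell/n+\max_i\|q_i-q_{i-1}\|+\sqrt{2\beta\ell/n}\le a.
$$

We show by induction that $w_i$ is defined and $\|w_i-q_i\|\le C\ell/n$. This is clear for $i=0$. If it holds for $i-1$, then $\|w_{i-1}-q_i\|\le a$, so $w_i$ is defined. The second estimate in (4) gives $\|w_i-q_i\|\le a$. The first estimate in (4), together with (5), then gives $\|w_i-q_i\|\le C\ell/n$. ∎

The next lemma explains why two undamped steps are enough.

**Lemma 10.** *Let $O\subset X$ be such that $O$ and $f(O)$ have diameter less than $r$, and let $E\subset O$ consist of $(K,r)$-regular points. Let $z_0\in O$, $y\in Y$ and $\ell=\|f(z_0)-y\|$. Assume that $0<18K^2\ell<r$ and that $O$ contains the closed ball of radius $K\ell$ about $z_0$. Put $z_1=N(z_0,y)$ and $z_2=N(z_1,y)$, and call $z_j$ blocked if $[f(z_j),y]$ meets $f(E)$.*

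*(a) If $z_0$ is blocked, then $z_1$ is defined, $\|z_1-z_0\|\le K\ell$ and $\|f(z_1)-y\|\le3K\ell$. If $z_1$ is also blocked, then $z_2$ is defined, $\|z_2-z_1\|\le3K^2\ell$ and $\|f(z_2)-y\|\le9K^2\ell$.*

*(b) If $z_0,z_1,z_2$ are all blocked, then $\|f(z_1)-y\|\le\ell/2$.*

*Proof.* Write $u_j=f(z_j)$. For every point of $E$, the set $U$ of Definition 2 contains $O$.

(a) Apply Definition 2 at a point of $E$ whose value lies on $[u_0,y]$. Both $u_0$ and $y$ are within $\ell$ of that value. By (R1), $z_1$ is defined and $\|z_1-z_0\|\le K\ell$, so $z_1\in O$. By (R3),

$$
\|u_1-u_0\|=\|S_{z_0}(y)-S_{z_0}(u_0)\|\le(K+\eta)\ell .
$$

Hence $\|u_1-y\|\le3K\ell$. The same argument, starting from $z_1$, gives the second assertion.

(b) Suppose that $\|u_1-y\|>\ell/2$. By (a), the convex hull $H$ of $u_0,u_1,u_2,y$ has diameter at most $18K^2\ell<r$. We may therefore use (R3), (R4) and (2) at any point of $E$ with value in $H$, with $x\in\{z_0,z_1\}$ and targets in $H$. Every error term is at most

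$$
e=18K^2\eta\ell\le18\cdot10^{-5}K^{-5}\ell .
$$

We first show that each $p\in f(E)\cap H$ is far from both $y$ and $u_1$. Since $u_1=S_{z_0}(y)$, (R3) and (2) give

$$
\ell/2<\|S_{z_0}(y)-S_{z_0}(p)\|+\|S_{z_0}(p)-p\|+\|p-y\|\le(K+1)\|p-y\|+2e
$$

and

$$
\|u_1-p\|\ge\|S_{z_0}(y)-S_{z_0}(p)\|-e\ge K^{-1}\|p-y\|-2e .
$$

As $e\le\ell/(32K^2)$, it follows that

$$
\|p-y\|\ge\frac{\ell}{8K},\qquad\|p-u_1\|\ge\frac{\ell}{16K^2}. \tag{6}
$$

Because $z_1$ and $z_2$ are blocked, $f(E)$ contains points

$$
p=(1-\mu)u_1+\mu y,\qquad p'=(1-\lambda)y+\lambda u_2,\qquad\mu,\lambda\in[0,1].
$$

By (6) and (a), $\mu=\|p-u_1\|/\|y-u_1\|\ge1/(48K^3)$.

The segments $[u_1,p']$ and $[p,u_2]$ meet. Indeed, put

$$
\nu=\frac{\mu}{1-\lambda+\lambda\mu}\in[\mu,1],\qquad\kappa=\nu\lambda\in[0,1].
$$

Comparing the coefficients of $u_1,y,u_2$ shows that

$$
v:=(1-\nu)u_1+\nu p'=(1-\kappa)p+\kappa u_2 .
$$

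Let $v'=(1-\kappa)p+\kappa y$. Then $v-v'=\kappa(u_2-y)=\nu(p'-y)$. Applying (6) to $p'$ gives

$$
\|v-v'\|\ge\frac{\ell}{384K^4}. \tag{7}
$$

We now show that the Newton steps from $z_1$ aimed at $v$ and at $v'$ attain almost the same value. Write $S=S_{z_1}$, so that $S(u_1)=u_1$ and $S(y)=u_2$.

- Use (R4) with $\bar y=p'$, target $u_1$ (that is, $s=-1$) and $t=1-\nu$. This gives $\|S(v)-v\|\le e$.
- Use (R4) with $\bar y=p$, target $y$ (that is, $s=(1-\mu)/\mu$) and $t=\kappa$. This gives $\|S(v')-v\|\le e$.

Thus $\|S(v)-S(v')\|\le2e$. The lower bound in (R3) yields

$$
\|v-v'\|\le3Ke\le54\cdot10^{-5}K^{-4}\ell,
$$

which contradicts (7). ∎

**Proposition 11.** *Every point of an open set $\Omega$ of regular points is tractable.*

*Proof.* Suppose the set $\Sigma$ of nontractable points of $\Omega$ is nonempty. It is relatively closed in an open subset of a Banach space, so it is a Baire space. It is covered by the sets of $(K,1/i)$-regular points, $K,i\in\mathbb N$, and these sets are closed by Lemma 3.

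Hence there are $K$, $r$, a point $c\in\Sigma$ and an open set $O$ with $c\in O\subset\Omega$, such that every point of $E=\Sigma\cap O$ is $(K,r)$-regular. Shrink $O$ so that $O$ and $f(O)$ have diameter less than $r$. Then (R2) at $c$ holds throughout $O$.

Let $(z_0,y)$ be so close to $(c,f(c))$ that $\ell=\|f(z_0)-y\|$ satisfies

$$
18K^2\ell<r,\qquad K^2\ell<\beta,
$$

and $O$ contains the closed ball of radius $13K^3\ell$ about $z_0$. We show that $P(z_0,y)$ is defined. This makes $c$ tractable, a contradiction.

If $\ell=0$, then $P_0(z_0,y)=z_0$ by (R1). So let $\ell>0$ and apply Lemma 10. If $z_0,z_1,z_2$ are all blocked, then $\|f(z_1)-y\|\le\ell/2$ and $\|z_1-z_0\|^2\le K^2\ell^2<\beta\ell$. In that case $P_0(z_0,y)=z_1$.

Otherwise let $z_j$ be the first point that is not blocked. By Lemma 10(a),

$$
\|z_j-z_0\|\le4K^2\ell,\qquad\|f(z_j)-y\|\le9K^2\ell .
$$

The point $z_j$ lies in the open set $O\setminus\Sigma$, on which $f$ is a local homeomorphism by Lemma 8. Let $q$ be the lift of $[f(z_j),y]$ from $z_j$ in $O\setminus\Sigma$ given by Lemma 4. By (R2), $q$ is Lipschitz with modulus $9K^3\ell$.

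Suppose $q$ is defined only on $[0,T)$. Then it has a limit as $t\uparrow T$. The limit is within $13K^3\ell$ of $z_0$, so it lies in $O$. Its value lies on $[f(z_j),y]$, so it is not in $\Sigma$. This contradicts Lemma 4.

Thus $q$ is defined on $[0,1]$, with $f(q(1))=y$. By (R2), $\|q(1)-z_0\|\le K\ell<\sqrt{\beta\ell}$. Lemma 9 now provides an $n$ for which the $n$-sweep from $z_j$ to $y$ with $P$ is complete and has an endpoint acceptable for $(z_0,y)$. For large $m\ge n$, this is also a sweep with $P_{m-1}$. Therefore $P_m(z_0,y)$ is defined. ∎

*Proof of Theorem 7.* By Proposition 11 and Lemma 9, the $n$-sweep from $x^0$ to $0$ with $P$ is complete for all large $n$. So Step 2 terminates whenever it is called. By (4), it returns a point with residual at most $\|f(x^0)\|/n\le R_k/2$.

Either step therefore gives $\|f(x^{k+1})\|\le\rho^MR_k$. Induction yields

$$
\|f(x^k)\|\le\rho^k\|f(x^0)\|,\qquad R_k\le\rho^{k-M+1}\|f(x^0)\|. \tag{8}
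$$

Assume from now on that the method does not stop.

We claim that each regular zero $\hat x$ has a neighborhood $W$ such that, once an iterate enters $W$, all later steps are undamped Newton steps. Let $\hat x$ be $(K,r)$-regular. Choose $a>0$ with $2Ka<r$ and $K^2a\le\beta$, and put

$$
W=\{x\in B(\hat x,r):\|f(x)\|<a\}.
$$

For $x^k\in W$, let $z=N(x^k,0)$. By (R1), (R2) and (2),

$$
\|z-x^k\|\le K\|f(x^k)\|,\qquad\|x^k-\hat x\|\le K\|f(x^k)\|,\qquad\|f(z)\|\le\eta\|f(x^k)\| .
$$

Hence $z\in W$. Since $\eta<1-\sigma$ and $K^2a\le\beta$, the trial $t=1$ passes both tests in Step 1. This proves the claim.

Suppose Step 2 is used infinitely often. By (8), the numbers $n$ that it selects tend to infinity. Its sweeps are sweeps with $P$, so by Lemma 9 their endpoints tend to the regular zero $q(1)$. Some iterate then enters the neighborhood $W$ of $q(1)$, after which Step 2 is never used. This is a contradiction.

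Therefore $\|x^{k+1}-x^k\|\le\sqrt{\beta R_k}$ for all large $k$. By (8), the sequence is Cauchy and its limit $x^*$ is a zero.

If $x^*$ is regular, the claim gives $x^{k+1}=N(x^k,0)$ for large $k$. Under either estimate on $A_x(x^*)$ in the theorem, $A_{x^k}(x^*)\to0$. So (R1) at $x^*$ gives, for large $k$,

$$
\|x^{k+1}-x^*\|=\|N(x^k,0)-N(x^k,A_{x^k}(x^*))\|\le K\|A_{x^k}(x^*)\| .
$$

Both rates follow. ∎

The iterates are free to leave $\Omega$ and to visit points where the model is singular. Ralph (1994, end of §4) asks whether bad behavior of $f$ at the current iterate can be tolerated. For the safeguarded method it can, provided the exact Newton path from $x^0$ lies in an open set of regular points.

The following version of the theorem assumes neither the path nor a zero.

**Proposition 12.** *Let $\alpha_0>0$, and suppose every point of $X_0=\{x:\|f(x)\|<\alpha_0\}$ is regular. Suppose also that one of the following holds.*

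*(a) There is a constant $\Lambda$ such that each point of $X_0$ has a neighborhood on which $\|x-x'\|\le\Lambda\|f(x)-f(x')\|$.*

*(b) The set $f^{-1}([y,0])$ is compact whenever $\|y\|<\alpha_0$.*

*Then Theorem 7 applies to every $x^0\in X_0$, and the zero obtained is regular.*

*Proof.* By Proposition 11 and Lemma 8, $f$ is a local homeomorphism on $X_0$. A lift of $[f(x^0),0]$ on $[0,T)$ is Lipschitz in case (a), and stays in a compact set in case (b). Either way it has a cluster point as $t\uparrow T$. That point has its value on the segment, so it lies in $X_0$.

By Lemma 4, the lift exists on $[0,1]$. Take $\Omega=X_0$, which contains every zero of $f$. ∎

Condition (b) holds if $f$ is a homeomorphism of $X$ onto $Y$, however fast the local constants deteriorate. It also holds if $X$ is finite dimensional and $X_0$ is bounded.

The rates in Theorem 7 count iterations, as Ralph's do. The proof gives no bound on the depth $m$ reached in Step 2, and the cost of $P_m$ can grow very quickly with $m$. We make no claim about the practical efficiency of the safeguard.

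## 5. Applications

### 5.1. Uniform first-order approximations

We first check that Ralph's setting is included.

**Proposition 13.** *Suppose (U1) and (U2) hold on $\{\|f\|\le\alpha_0\}$, and that $N(x,\cdot)$ agrees with the inverse in (U2) on the $\epsilon$-ball about $f(x)$. Then the hypotheses of Proposition 12(a) hold. From every $x^0\in X_0$, the method stops at a zero or converges Q-superlinearly to one.*

*Proof.* Fix an integer $K\ge2L$, let $\eta$ be as in Definition 2, and put $\theta=\eta/(4K)$. Choose $\delta'\in(0,\delta]$ such that $\Delta(t)\le\theta t$ for $0<t\le\delta'$. Given $\bar x\in X_0$, choose $r$ with

$$
2r\le\min\{\epsilon,\delta'\},\qquad2Lr\le\delta',\qquad B(\bar x,(2L+1)r)\subset X_0 .
$$

Then (U2) gives (R1). For $x,x'\in U$,

$$
\|x-x'\|\le L\|A_x(x')-f(x)\|\le L\|f(x')-f(x)\|+L\theta\|x-x'\| .
$$

Since $L\theta\le1/2$, this gives (R2), with $K$ independent of $\bar x$.

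For $x\in U$ and $v\in V$, the point $z=N(x,v)$ lies in $X_0$ and within $\delta'$ of $x$. Hence

$$
\|S_x(v)-v\|=\|f(z)-A_x(z)\|\le\theta L\|v-f(x)\|\le\tfrac{\eta}{4}\max\{\|f(x)-\bar y\|,\|v-\bar y\|\}.
$$

This implies (R3) and (R4). Finally, (U1) gives $A_x(x^*)=o(\|x-x^*\|)$ at any zero $x^*$. ∎

If $\|f(x^0)\|=\alpha_0$, a short step along the path of $A_{x^0}$ enters $X_0$, because $A_{x^0}$ is a first-order approximation at $x^0$. The method can be started there. The condition for a Q-quadratic rate in Theorem 7 is the same as Ralph's.

### 5.2. Newton differentiable equations

We now take models $A_x(x')=f(x)+D_x(x'-x)$, where $D_x$ is a positively homogeneous bijection of $X$ onto $Y$, and

$$
N(x,v)=x+D_x^{-1}(v-f(x)).
$$

This covers the linear operators in (1) and the directional derivatives used by Pang (1990) and in Example 6.

**Proposition 14.** *Let $O\subset X$ be open and let $\Lambda$ be a positive integer. Suppose that $f$ is $\Lambda$-bi-Lipschitz on $O$ and that each $D_x$, $x\in O$, is $\Lambda$-bi-Lipschitz on $X$. Suppose each $\bar x\in O$ has a neighborhood on which (3) holds with*

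$$
\theta=10^{-6}(1-\sigma)\Lambda^{-17}.
$$

*Then every point of $O$ is regular.*

*Proof.* Fix $\bar x\in O$, put $K=\Lambda^2$, and take $r$ small enough that all points below lie in $O$ and Lemma 5 applies. Conditions (R1) and (R2) are immediate. So is (R3), because $S_x$ is $\Lambda^2$-bi-Lipschitz on $V$.

For (R4), let $v=\bar y+s(\bar y-f(x))\in V$ with $s\ge-1$, and put

$$
d=\max\{1,|s|\}\,\|f(x)-\bar y\|,\qquad h=s(\bar x-x),\qquad\xi=D_x^{-1}(\bar y-f(x))-(\bar x-x).
$$

Then $\|h\|\le\Lambda d$, and (3) gives $\|\xi\|\le\Lambda^2\theta\|f(x)-\bar y\|$. For $t\in[0,1]$ we have $1+ts\ge0$, so homogeneity gives

$$
N(x,(1-t)\bar y+tv)=\bar x+th+(1+ts)\xi .
$$

Consequently,

$$
\|S_x((1-t)\bar y+tv)-f(\bar x+th)\|\le2\Lambda^3\theta d .
$$

Use this estimate at $t$ and at $1$, together with Lemma 5. The left side of (R4) is then at most

$$
4\Lambda^3\theta d+\Lambda\theta d\le5\Lambda^3\theta d\le\eta d .\qquad∎
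$$

Since $\theta$ is a fixed positive number, Proposition 14 does not require semismoothness. For example, suppose $f$ and the operators $G(x)$ are $(\Lambda/2)$-bi-Lipschitz, the $G(x)$ are invertible, and (1) holds. Then the proposition applies to $f+g$, with $D_x=G(x)$, for *every* Lipschitz mapping $g$ of modulus less than $\theta$.

**Corollary 15.** *Let $f$ be Newton differentiable on $X_0=\{\|f\|<\alpha_0\}$, with invertible derivatives $G(x)$. Suppose that near each point of $X_0$, $f$ is bi-Lipschitz and $G$, $G^{-1}$ are bounded. Suppose that (a) or (b) of Proposition 12 holds.*

*Then, with $D_x=G(x)$ and from every $x^0\in X_0$, the method stops at a zero or converges Q-superlinearly to a zero $x^*$. The rate is Q-quadratic if the error in (1) at $x^*$ is $O(\|x-x^*\|^2)$.*

*Proof.* By (1), estimate (3) holds for every $\theta>0$ on a suitable neighborhood of each point. Apply Proposition 14 near each point of $X_0$, and then Proposition 12 and Theorem 7. ∎

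Here each call to $N$ is a single linear solve. The corollary needs no contraction property, monotonicity, differentiable merit function or separability.

The lower Lipschitz bound on $f$, which is implied by (U1) and (U2), cannot simply be omitted. The function $f(x)=|x|+1$, with $G(x)=1$ for $x\ge0$ and $G(x)=-1$ otherwise, satisfies (b) and the remaining hypotheses but has no zero.

### 5.3. Semismooth equations and normal mappings

For a locally Lipschitz $f:\mathbb R^n\to\mathbb R^n$, let $\partial_Bf(x)$ be the set of limits of Jacobians at points tending to $x$. If $f$ is semismooth, every selection $G(x)\in\partial_Bf(x)$ satisfies (1). If $f$ is strongly semismooth, the error is quadratic (Qi and Sun 1993; Facchinei and Pang 2003, §7.4).

**Corollary 16.** *Let $f:\mathbb R^n\to\mathbb R^n$ be semismooth. Suppose $X_0=\{\|f\|<\alpha_0\}$ is bounded and $f$ has a Lipschitz local inverse near each point of $X_0$.*

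*Then for every selection $G(x)\in\partial_Bf(x)$ and every $x^0\in X_0$, the method stops at a zero or converges Q-superlinearly to one. The rate is Q-quadratic if $f$ is strongly semismooth at the limit.*

*Proof.* On an open set where $f$ is $\Lambda$-bi-Lipschitz, its Jacobians and their limits are $\Lambda$-bi-Lipschitz, hence invertible. Condition (b) holds because $X_0$ is bounded. Apply Corollary 15. ∎

The local inverse exists, for instance, when all matrices in the Clarke generalized Jacobian are nonsingular (Clarke 1976).

Corollary 16 applies to the normal mapping $F\circ\pi_C+I-\pi_C$ of a variational inequality whenever $F$ and the projection $\pi_C$ are semismooth and the stated boundedness and invertibility conditions hold. Ralph's application (1994, Proposition 11) requires $F$ to be continuously differentiable and retains $\pi_C$ in each subproblem. Here $F$ itself may be nonsmooth, and every subproblem is a system of linear equations.
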